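# Decay Rates and the Value of Priority for Dynamic Matching in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and He (2023) showed that, on one family of heterogeneous networks, the loss of the Greedy Algorithm decays like $1/d$ in the density $d$, while that of the Patient Algorithm decays exponentially. Both of their algorithms give priority to hard-to-match agents. We ask how much of this performance is due to patience and how much to priority. For every finite compatibility network and all arrival rates, we determine the order of each algorithm's avoidable loss, without priority and under the best priority ranking. Without priority there is an infinite hierarchy of polynomial rates, set by the longest alternating chains in the network. A single edge that no optimal static plan uses destroys the exponential rate, and the Greedy Algorithm can then be strictly better. A ranking by dual prices restores the exponential rate on every network. On a network with many nested levels of difficulty, both algorithms lose $(1+o(1))/(2\ln d)$ without priority, whereas priority gives polynomial decay.

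## 1 Introduction

The planner of a kidney exchange or a carpooling platform decides when to match an agent and whom to match her with. For sparse markets of identical agents, Akbarpour et al. (2020) proved that timing has a large effect. Matching on arrival (the *Greedy Algorithm*) loses a fraction $\Theta(1/d)$ of the agents, while matching at the last moment (the *Patient Algorithm*) loses $e^{-\Theta(d)}$. Dai and He (2023) used ordinary differential equations (ODEs) to obtain the same two rates with one easy-to-match type and several hard-to-match types. They added a rule for the choice of partner, namely that hard-to-match agents are served first.

This paper asks what that rule is worth. On the network of Dai and He it turns out to affect only constants, including the constant in the exponent. The reason is special to that network: every compatible pair of types appears in some optimal static plan. Other networks have *wasteful* edges, which no optimal plan uses. On those networks, it is not evident which decay rates occur, or which types should count as hard to match.

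We answer these questions for all finite networks. Performance is measured by the *regret*, which is the loss in excess of what the arrival rates make unavoidable. The answer depends on three integers $h$, $b$ and $H$, defined in Section 3 from alternating chains. Here $h=0$ means that there is no wasteful edge.

| Order of the regret | Greedy Algorithm | Patient Algorithm |
|---|---|---|
| No priority | $e^{-\Theta(d)}$ if $H=1$; $\ d^{-2/H}$ if $H$ is even; $\ (\ln d/d)^{2/(H-1)}$ if $H\ge3$ is odd | $e^{-\Theta(d)}$ if $h=0$; $\ \big((\ln d)^b/d^2\big)^{1/h}$ if $h\ge1$ |
| Best ranking | $e^{-\Theta(d)}$ if $H=1$; $\ 1/d$ if $H=2$; $\ \ln d/d$ if $H\ge3$ | $e^{-\Theta(d)}$ |

### 1.1 Contributions and Outline

- We find the regret of both algorithms without priority, with matching upper and lower bounds that include the logarithmic factors. To our knowledge, decay rates for these algorithms were previously available only for particular networks, such as one type, two sides, and the network of Dai and He.
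- We determine exactly when each algorithm has regret of smaller order. If there is a wasteful edge, patience can at best square the regret of the Greedy Algorithm. It can also be exponentially worse.
- We show that an optimal dual solution measures how hard a type is to match. Ranking by it gives the best order that any ranking can achieve, for both algorithms.
- We find the exact asymptotic loss on a network with many nested types. Without priority, the two algorithms have the same loss to first order.

Section 2 sets up the model, and Section 3 states the main results. Section 4 treats examples. Section 5 reviews related works, and Section 6 concludes. The proofs are in the Appendix.

## 2 A Model of Dynamic Matching with and without Priority

### 2.1 Agents and Compatibility

There are $n$ types. Agents of type $i$ arrive at Poisson rate $\lambda_i m$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$. Each agent becomes *critical* at rate 1, and then perishes unless she is matched at once.

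Agents of types $i$ and $j$ are compatible with probability $dK_{ij}/m$, independently across pairs. The matrix $K$ is symmetric and nonnegative, and has no zero row. We call $ij$ an *edge*, and write $i\sim j$, if $K_{ij}>0$. Loops are allowed. The network of Dai and He is a star with a loop at every type.

### 2.2 Goal

The loss $L^{\rm alg}$ is the long-run fraction of agents who perish, in the limit $m\to\infty$ with $d$ fixed. We then let $d\to\infty$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all large $d$. Their implicit constants, and the positive constants $c$ and $C$, depend only on $(K,\lambda)$.

A *plan* consists of a symmetric matrix $F\ge0$ supported on the edges and a vector $\ell\ge0$ such that
$$\ell_i+\sum_jF_{ij}=\lambda_i\quad\text{for all } i.$$
Here $F_{ij}$ is the rate at which type-$i$ agents leave with type-$j$ partners, and $\ell_i$ is the rate at which they perish. Let $L^*$ be the minimum of $\sum_i\ell_i$ over all plans. No algorithm loses less than $L^*$, and we define the regret as
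$$R^{\rm alg}=L^{\rm alg}-L^*.$$

An edge is *useful* if some optimal plan uses it, and *wasteful* otherwise. Let $D$ be the set of types with $\ell_i>0$ in some optimal plan. Every solvable linear program has a strictly complementary pair of optimal solutions (Goldman and Tucker, 1956). Hence there is an optimal plan $(F^*,\ell^*)$ that is positive on all useful edges and on $D$. There is also a vector $w$ with $\sum_i\lambda_iw_i=L^*$ such that
$$\begin{aligned}&w_i\le1,&&\text{with equality exactly for } i\in D,\\&w_i+w_j\le0\ \text{ on edges},&&\text{with equality exactly on useful edges.}\end{aligned}\tag{1}$$

We call $w_i$ the *hardness* of type $i$. Every plan satisfies
$$\sum_i\ell_i-L^*=\sum_i(1-w_i)\ell_i-\frac12\sum_{i,j}(w_i+w_j)F_{ij}\ \asymp\ \sum_{i\notin D}\ell_i+\sum_{ij\ \text{wasteful}}F_{ij}.\tag{2}$$

Each type outside $D$ has a useful edge, so $w\ge-1$. By (1), the set $A$ of neighbors of $D$ is then $\{i:w_i=-1\}$, and all edges at $D$ are useful. In particular, every type has a useful edge.

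### 2.3 Greedy and Patient Algorithms

The Greedy Algorithm tries to match each agent when she arrives. The Patient Algorithm tries when she becomes critical. A *ranking* assigns a number $\rho_i$ to each type, and the partner is chosen uniformly among the compatible waiting agents of highest rank. *No priority* means that $\rho$ is constant.

Let $mx_i$ be the number of waiting agents of type $i$. Put
$$y_i=dx_i,\qquad s_i=\sum_jK_{ij}y_j,\qquad \varphi(s)=\int_0^1e^{-us}\,du.$$
The function $\varphi$ is decreasing, and $1/(1+s)\le\varphi(s)\le2/(1+s)$.

As $m\to\infty$, a type-$i$ agent has independent Poisson numbers of compatible agents of each type $j$, with means $K_{ij}y_j$. She therefore chooses type $j$ with probability
$$\pi_{ij}=K_{ij}y_j\int_0^1\exp\Big(-\sum_{k:\rho_k>\rho_j}K_{ik}y_k-u\sum_{k:\rho_k=\rho_j}K_{ik}y_k\Big)du.\tag{3}$$
We have $\sum_j\pi_{ij}=1-e^{-s_i}$ and $K_{ij}y_je^{-s_i}\le\pi_{ij}\le K_{ij}y_j$. Without priority, $\pi_{ij}=K_{ij}y_j\varphi(s_i)$.

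The ODE $\dot x=f(x)$ and the perishing rates are
$$\begin{aligned}\text{Greedy:}\quad&f_i=\lambda_ie^{-s_i}-\sum_j\lambda_j\pi_{ji}-x_i,&&\ell_i=x_i,\\ \text{Patient:}\quad&f_i=\lambda_i-\sum_jx_j\pi_{ji}-x_i,&&\ell_i=x_ie^{-s_i}.\end{aligned}\tag{4}$$
Write $L(x)=\sum_i\ell_i$. For the network and ranking of Dai and He, restricted to states where the hard types have equal pools, (4) is the large-$m$ form of their ODEs.

**Proposition 1.** *For either algorithm and any ranking, (4) has a unique stationary solution $\bar x\geq0$, and $L^{\rm alg}=L(\bar x)$. Moreover,*
$$|L^{\rm alg}-L(x)|\le\|f(x)\|_1\quad\text{for every }x\ge0.\tag{5}$$

Let $a_i=\lambda_i$ for the Greedy Algorithm and $a_i=x_i$ for the Patient Algorithm. At $\bar x$, the rates $F_{ij}=a_i\pi_{ij}+a_j\pi_{ji}$ and $\ell_i$ form a plan, so (2) applies.

## 3 Main Results

A *chain* $\gamma$ is a walk $v_0,v_1,\dots,v_{2N+1}$ with $N\ge0$ in which every edge $v_{2t}v_{2t+1}$ is useful. Types may repeat. The remaining edges $v_{2t+1}v_{2t+2}$ are its *links*, and $v_0,v_{2N+1}$ are its *ends*.

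Let $h(\gamma)$ be the number of wasteful links and $b(\gamma)$ the number of ends outside $D$, both counted with multiplicity. Define
$$h=\max_\gamma h(\gamma),\qquad b=\max\{b(\gamma):h(\gamma)=h\},\qquad H=\max_\gamma\,[h(\gamma)+b(\gamma)].$$

By (1), every chain satisfies
$$1\ge w_{v_0}\ge w_{v_2}\ge\dots\ge w_{v_{2N}}\ge-1.\tag{6}$$
An inner inequality is strict exactly at a wasteful link, and an outer one exactly at an end outside $D$. So $h(\gamma)+b(\gamma)$ counts the strict inequalities. This has four consequences.

- We have $1\le H\le n+1$ and $h+b\le H\le h+2$.
- $H\ge2$ if and only if some type lies outside $D\cup A$.
- $H\ge3$ if and only if some wasteful edge has no endpoint in $A$.
- If $v_{2t}=v_{2t'}$, the part between them has no wasteful link and can be deleted. Hence chains with $N<n$ suffice.

### 3.1 Analysis of the Greedy Algorithm

**Theorem 2.** *Without priority, $R^{\rm greedy}=e^{-\Theta(d)}$ if $H=1$. Otherwise,*
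$$R^{\rm greedy}\asymp\begin{cases}d^{-2/H},&H\text{ even},\\ (\ln d/d)^{2/(H-1)},&H\text{ odd}.\end{cases}$$

The intuition is as follows. An agent who chooses uniformly avoids a wasteful edge only if her useful partners greatly outnumber her wasteful ones. For the regret to be $R$, each strict inequality in (6) therefore requires an imbalance of about $1/R$ between pools. These imbalances multiply along a chain, and their product is at most of order $d^2$. When $H$ is odd, the middle step is almost free, because the pools involved in it are nearly empty.

### 3.2 Analysis of the Patient Algorithm

**Theorem 3.** *Without priority, $R^{\rm patient}=e^{-\Theta(d)}$ if there is no wasteful edge. Otherwise $h\ge1$, and*
$$R^{\rm patient}\asymp\left(\frac{(\ln d)^b}{d^2}\right)^{1/h}.$$

Thus no rate lies between $d^{-2}$ and exponential decay. Patience helps at the ends of a chain, where $O(\ln d)$ compatible partners suffice to protect a critical agent. It does not help to avoid wasteful links.

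### 3.3 Comparison of the Greedy and Patient Algorithms

**Corollary 4.** *Suppose that there is a wasteful edge and no priority. Then $R^{\rm patient}\gtrsim(R^{\rm greedy})^2$. The ratio $R^{\rm greedy}/R^{\rm patient}$*

- *tends to $0$ if $H=h$ is odd;*
- *is of order one if $H=h$ is even;*
- *tends to $\infty$ if $H>h$.*

Values $H\ge3$ require ties among the arrival rates. Indeed, if a hardness $\omega\in(0,1)$ occurs, the types of hardness $\omega$ and $-\omega$ have equal total rates.

Approximate ties have the same effect. Changing $\lambda$ to $\lambda'$ changes $f$ by at most $\|\lambda-\lambda'\|_1$ in the $\ell_1$ norm. By (5) and $|w_i|\le1$, it changes the regret by at most $2\|\lambda-\lambda'\|_1$. So the rates persist whenever the ties hold to within $o(R^{\rm alg})$. Both the failure of the exponential rate and the advantage of the Greedy Algorithm also occur on open sets of arrival rates (Section 4.1).

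### 3.4 The Value of Priority

**Theorem 5.** *Rank the types by hardness, that is, take $\rho=w$. Then, on every network,*
$$R^{\rm patient}=e^{-\Theta(d)},\qquad R^{\rm greedy}=\begin{cases}e^{-\Theta(d)},&H=1,\\ \Theta(1/d),&H=2,\\ \Theta(\ln d/d),&H\ge3.\end{cases}$$
*The lower bounds hold for every ranking.*

## 4 Examples

### 4.1 Small Networks

The following table applies Theorems 2 and 3. Its last two columns give the order of the regret without priority.

| | Edges | Arrival rates | Wasteful edges | $(h,b,H)$ | Greedy | Patient |
|---|---|---|---|---|---|---|
| (a) | star with all loops | any | none | $(0,2,2)$ | $1/d$ | $e^{-\Theta(d)}$ |
| (b) | 12 | $\lambda_1=\lambda_2$ | none | $(0,2,2)$ | $1/d$ | $e^{-\Theta(d)}$ |
| (c) | 12 | $\lambda_1>\lambda_2$ | none | $(0,1,1)$ | $e^{-\Theta(d)}$ | $e^{-\Theta(d)}$ |
| (d) | 12, 22 | $\lambda_1>\lambda_2$ | 22 | $(1,0,1)$ | $e^{-\Theta(d)}$ | $d^{-2}$ |
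| (e) | 12, 22, 23, 33 | $\lambda_1>\lambda_2$ | 22, 23 | $(2,0,2)$ | $1/d$ | $1/d$ |
| (f) | 12, 23, 34, 44 | $\lambda_1>\lambda_2$, $\lambda_3=\lambda_4$ | 23, 44 | $(3,0,3)$ | $\ln d/d$ | $d^{-2/3}$ |

Row (a) is the network of Dai and He. Row (d) is a sparse version of the hard/easy market of Ashlagi et al. (2023).

Row (e) describes patient–donor pairs of blood types O–A, A–O and A–A, when O–A pairs outnumber A–O pairs. It is the Dai–He network with two hard types and one loop removed. Removing that loop erases the advantage of patience in the order of the regret.

### 4.2 Many Levels of Difficulty

The *staircase network* has types $1,\dots,n$ with $\lambda_i=1/n$. It has $K_{ij}=1$ if $i+j>n$, and $K_{ij}=0$ otherwise. Type $i$ is thus compatible with exactly $i$ types.

The only optimal plan pairs $i$ with $n+1-i$. Hence $L^*=0$, and we may take $w_i=(n+1-2i)/n$. The chain $1,n,2,n-1,\dots,n,1$ gives $(h,b,H)=(n-1,2,n+1)$. So every power of $d$ in Theorems 2 and 3 occurs. When $n$ grows with $d$, we also obtain the constant.

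**Theorem 6.** *Consider the staircase network with $n$ even. If $d\to\infty$ and $n/\ln d\to\infty$, then without priority*
$$L^{\rm greedy}=\frac{1+o(1)}{2\ln d}\qquad\text{and}\qquad L^{\rm patient}=\frac{1+o(1)}{2\ln d}.$$
*With priority to harder types, $L^{\rm greedy}\le\sqrt{8/d}$ and $L^{\rm patient}\le2/d$ for all even $n$ and all $d>0$.*

In this market, a planner who starts from the Greedy Algorithm gains far more by adopting priority than by adopting patience.

## 5 Related Works

**Dynamic Matching.** The sparse model and the two algorithms are due to Akbarpour et al. (2020). Our starting point is the heterogeneous ODE formulation of Dai and He (2023). Kakimura and Zhu (2021) treat rows (b) and (c) above. They prove an exponential bound for the Patient Algorithm in row (b), and regret bounds of $O(\ln d/d)$ in the other three cases, which our results sharpen. Bäumler et al. (2023) show that, with one type, the comparison of the algorithms depends on the law of the departure times.

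**Hard-to-Match Agents.** Ashlagi et al. (2019) study the effect of priority on waiting times. Ashlagi et al. (2023) prove that greedy matching with priority is asymptotically optimal in a dense two-type market. They also report the finding of Liu et al. that patience need not increase the number of matches in a heterogeneous ride-sharing market. Corollary 4 gives an exact criterion for such a reversal, at the level of orders, in the sparse model.

**Matching Queues.** When compatibility is determined by type, it is standard to restrict an algorithm to the edges selected by a static linear program. See Kerimov et al. (2022) and, with abandonment, He et al. (2026), who use a regret identity like (2). The algorithms studied here never refuse a compatible partner. Proposition 1 is a fluid form of the known non-expansiveness of priority and random policies (Moyal and Perry, 2017; Moyal et al., 2021), and we use it only as a tool.

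**Matrix Scaling.** The closest mathematics concerns the vector Dyson equation of random matrix theory. Krüger and Renfrew (2021) show that its singularity is governed by the longest chain in the zero pattern, and Kolupaiev (2021) treats the staircase pattern. The idea that a longest chain sets the exponent comes from this work. Lemma 8 below parallels a coercivity argument of Krüger and Renfrew. Our stationary equations differ from theirs, and the exponential terms in (4) produce the logarithms, the parity effect and the difference between the algorithms. For static bipartite matching, Hathcock and Ravi (2025) combine proportional allocation with the Dulmage–Mendelsohn decomposition, which is related to the construction behind Theorem 5.

## 6 Conclusion and Discussion

The Patient Algorithm attains exponentially small regret without priority exactly when the network has no wasteful edge. On every other network, it needs priority to do so, and ranking by dual prices suffices.

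Two questions remain open. First, outside Theorem 6 we have determined orders but not leading constants. Second, we let the market size grow before the density. Long chains lead to very small pools, so other rates may appear when $d$ is a power of $m$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Part 1: A contraction inequality.** Let $M_{ik}=-\sum_ja_j\,\partial\pi_{ji}/\partial x_k$. By (3), $M_{ik}\ge0$ for $i\ne k$. Column $k$ of $M$ sums to $-\theta_k$, where $\theta_k=d\sum_ja_jK_{jk}e^{-s_j}$.

The Jacobian of $f$ is $J=M-I-P$, with $P\ge0$ as follows.

- For the Greedy Algorithm, $P_{ik}=d\lambda_iK_{ik}e^{-s_i}$, with column sums $\theta_k$. Put $\kappa_k=1$.
- For the Patient Algorithm, $P_{ik}=\pi_{ki}$, with column sums $1-e^{-s_k}$. Put $\kappa_k=e^{-s_k}+\theta_k$.

In both cases $J_{kk}+\sum_{i\ne k}|J_{ik}|\le-\kappa_k$. The derivative $\partial L/\partial x_k$ equals $1$ and $e^{-s_k}-\theta_k$ respectively, so its absolute value is at most $\kappa_k$. Integrating along the segment from $x'$ to $x$ gives
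$$\begin{aligned}\sum_i\operatorname{sign}(x_i-x_i')\,[f_i(x)-f_i(x')]&\le-\sum_k|x_k-x'_k|\int_0^1\kappa_k\big(x'+u(x-x')\big)\,du\\&\le-|L(x)-L(x')|.\end{aligned}\tag{7}$$

The compact convex set $\mathcal X=\{x\ge0:\sum_ix_i\le1\}$ is forward invariant. It contains every stationary solution, since these satisfy $0<x_i\le\lambda_i$. The $\kappa_k$ are bounded away from zero on $\mathcal X$, so by (7) the flow is a strict $\ell_1$ contraction there. Hence there is a unique stationary solution $\bar x$, and it attracts $\mathcal X$. Taking $x'=\bar x$ in (7) gives $|L(x)-L(\bar x)|\le\|f(x)\|_1$.

**Part 2: The finite market.** Each algorithm examines the compatibility of a pair at most once, so the pool counts form a Markov chain. Its jumps are bounded, and its jump rates divided by $m$ converge locally uniformly in $x$, with limiting drift $f$. By Kurtz (1970), the scaled chain converges to the solution of (4) on bounded time intervals whenever the initial states converge.

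The stationary pool size is dominated by a Poisson variable of mean $m$. So the scaled stationary laws are tight and uniformly integrable. Every limit point is supported on $\mathcal X$ and invariant under the flow, and is therefore the point mass at $\bar x$.

The scaled perishing rate is at most $\sum_ix_i$ and converges locally uniformly to $L(x)$. Thus $L^{\rm alg}=L(\bar x)$. ∎

### A.2 Structure of the Stationary Solution

In Sections A.2–A.4 there is no priority, all quantities are stationary, and $R$ denotes the regret. Put
$$p_i=1+y_i,\qquad q_i=1+s_i,\qquad z_i=p_i/q_i,\qquad\psi(s)=(1+s)e^{-s}.$$
The function $\psi$ is decreasing, and $e^{-s}\le\psi(s)\le\min(1,2e^{-s/2})$.

**Lemma 7.** *For both algorithms, $1/d\lesssim z_i\lesssim d$ and $\ell_i\asymp\psi(s_i)z_i/d$, and $z_iz_j\lesssim1$ on edges. Moreover, for all types $i$ and edges $ij$,*
$$\begin{aligned}\text{Greedy:}\quad&q_i\asymp\max(1,1/z_i),&&F_{ij}\asymp z_iz_j\,\psi(\min(s_i,s_j)),\\ \text{Patient:}\quad&q_i\asymp d/\max(1,z_i),&&F_{ij}\asymp z_iz_j.\end{aligned}$$

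*Proof.* We have $1\le p_i,q_i\lesssim d$ and $q_i\asymp\max_{j\sim i}p_j$. This gives the bounds on $z_i$ and $z_iz_j$.

**Case 1: The Greedy Algorithm.** Stationarity reads
$$\lambda_ie^{-s_i}=y_i\Big(\frac1d+\sum_j\lambda_jK_{ij}\varphi(s_j)\Big).$$
The bracket is $\lesssim1/p_i$, and it is $\gtrsim1/q_j$ for each $j\sim i$. Therefore
$$e^{-s_i}p_i\lesssim y_i\lesssim e^{-s_i}q_j\qquad(j\sim i).\tag{8}$$

Fix $i$, and choose $j\sim i$ with the largest $y_j$. If $y_j\le1$, then $q_i\lesssim1$. If $y_j>1$, then $q_i\lesssim y_j\lesssim e^{-s_j}q_i$ by (8). In that case $q_j\lesssim1$, and (8) gives $y_i\lesssim e^{-s_i}$. In both cases,
$$y_i\asymp e^{-s_i}p_i\qquad\text{and}\qquad\min(p_i,q_i)\asymp1.$$
These yield the claims about $\ell_i$ and $q_i$. Next,
$$F_{ij}\asymp\frac{y_i}{q_j}+\frac{y_j}{q_i}\asymp z_iz_j\Big(\frac{\psi(s_i)}{p_j}+\frac{\psi(s_j)}{p_i}\Big).$$
Suppose that $s_i\le s_j$. Then $p_j\lesssim q_i\le q_j$, which forces $p_j\asymp1$. So the bracket is $\asymp\psi(s_i)$.

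**Case 2: The Patient Algorithm.** Stationarity reads $\lambda_i=x_i+\sum_jx_j\pi_{ji}$. Using $\pi_{ji}\le K_{ij}y_i$, we get $y_i\gtrsim1$, so $y_i\asymp p_i$. Using $\pi_{ji}\le1$, we get $\lambda_i\le x_i+\sum_{j\sim i}x_j$, so $\max(p_i,q_i)\asymp d$. These yield the claims about $\ell_i$ and $q_i$.

On an edge we have $q_j\gtrsim p_i$, so $q_i+q_j\asymp d$. Hence
$$F_{ij}\asymp\frac{p_ip_j}{d}\Big(\frac1{q_i}+\frac1{q_j}\Big)\asymp z_iz_j.\qquad∎$$

**Lemma 8.** *For both algorithms, $z_iz_j\asymp1$ on useful edges, and $z_i\asymp d$ for $i\in D$.*

*Proof.* By Lemma 7, we can fix $C\ge1$ so that $\alpha_{ij}=\ln(C/(z_iz_j))\ge0$ on edges and $\beta_i=\ln(Cd/z_i)\ge0$. For any plan $(F',\ell')$ with total loss $L'$, the plan constraints give
$$\begin{aligned}\Phi(F',\ell')&:=\frac12\sum_{i,j}F'_{ij}\alpha_{ij}+\sum_i\ell'_i\beta_i\\&=\frac{\ln C}2-\sum_i\lambda_i\ln z_i+L'\Big(\ln d+\frac{\ln C}2\Big).\end{aligned}$$
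Thus $\Phi(F^*,\ell^*)\le\Phi(F,\ell)$.

By Lemma 7, $F_{ij}\lesssim e^{-\alpha_{ij}}$ and $\ell_i\lesssim e^{-\beta_i}$, so $\Phi(F,\ell)\lesssim1$. All terms of $\Phi(F^*,\ell^*)$ are nonnegative. Hence $\alpha_{ij}\lesssim1$ wherever $F^*_{ij}>0$, and $\beta_i\lesssim1$ wherever $\ell_i^*>0$. ∎

**Lemma 9.** *There is a chain with $N<n$, possibly depending on $d$, such that $F_{ij}\gtrsim R$ on all its links and $\ell_v\gtrsim R$ at both ends.*

*Proof.* Take two copies $i^+,i^-$ of each type, and let $\Delta=F^*-F$. For each ordered pair $(i,j)$, send flow $\Delta_{ij}$ from $i^+$ to $j^-$ if $\Delta_{ij}>0$. Send flow $-\Delta_{ij}$ from $j^-$ to $i^+$ if $\Delta_{ij}<0$. The net outflow at $i^+$ and the net inflow at $i^-$ both equal $\ell_i-\ell_i^*$.

Decompose this flow into cycles and at most $n^2+2n$ simple paths from sources to sinks. The net flow out of the plus side is $R$. So some path from a plus node to a minus node has value $\varepsilon\ge R/(n^2+2n)$.

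The plus-to-minus arcs of this path have $F^*_{ij}>0$, so they are useful. Its other arcs have $F_{ij}\ge\varepsilon$, and its ends have $\ell_v\ge\varepsilon$. ∎

### A.3 Proof of Theorem 2

**Part 1: Rates along a chain.** For a chain $\gamma$ with $N<n$, consider the sequence of levels
$$d,\ z_{v_0},\ z_{v_2},\ \dots,\ z_{v_{2N}},\ 1/d.$$
Attach the rate $\ell_{v_0}$ to the first step and $\ell_{v_{2N+1}}$ to the last. To each other step, attach the flow $F_{ij}$ on the corresponding link. We claim that a step from $Z$ to $Z'$ with rate $r$ satisfies $Z'\lesssim Z$ and
$$\frac{Z'}Z\,e^{-C\min(Z,1/Z')}\lesssim r\lesssim\frac{Z'}Z\,e^{-c\min(Z,1/Z')}.\tag{9}$$

For a link with $i=v_{2t+1}$ and $j=v_{2t+2}$, Lemma 8 gives $z_i\asymp1/Z$, and $z_j=Z'$. By Lemma 7, $\min(q_i,q_j)\asymp1+\min(Z,1/Z')$. The claim follows from the formula for $F_{ij}$ and the bounds on $\psi$.

For the first step, $\ell_{v_0}\asymp(Z'/d)\psi(s_{v_0})$. Since $1/Z'\lesssim d$, we have $q_{v_0}\asymp1+\min(d,1/Z')$, and the claim follows. The last step is symmetric.

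By Lemma 8, a step that corresponds to an equality in (6) has $Z'\asymp Z$. Delete these steps. This changes levels by bounded factors, which affects only the constants in (9). We are left with $k=h(\gamma)+b(\gamma)\ge1$ steps, with levels $Z_0=d,\dots,Z_k=1/d$ and rates $r_1,\dots,r_k$. By (2), every $r_t\lesssim R$.

Let $\tau$ be the first index with $Z_\tau<1$. Put $U=Z_{\tau-1}\ge1$ and $W=1/Z_\tau\ge1$. For $t<\tau$ we have $Z_t\ge1$, and for $t>\tau$ we have $Z_{t-1}\lesssim1$. In both cases (9) gives $r_t\asymp Z_t/Z_{t-1}$. Therefore
$$U\asymp d\prod_{t<\tau}r_t,\qquad W\asymp d\prod_{t>\tau}r_t,\qquad e^{-C\min(U,W)}\lesssim r_\tau UW\lesssim e^{-c\min(U,W)}.\tag{10}$$

If $H=1$, then $U=W=d$ for every chain. Applying (10) to the chain of Lemma 9 gives $R=e^{-\Theta(d)}$. From now on let $H\ge2$ and $j=\lfloor H/2\rfloor$, and recall that $R\le1$.

**Part 2: Lower bound.** Take a chain with $k=H$. By (10),
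$$1\le U\lesssim dR^{\tau-1},\qquad1\le W\lesssim dR^{H-\tau}.$$
One of the two exponents is at least $j$. So $R\gtrsim d^{-1/j}$, which settles even $H$.

Let $H=2j+1$. We may assume that $R\le d^{-2/H}$, since otherwise the claimed bound holds. Then $dR^{j+1}\to0$, so both exponents equal $j$. With $X=dR^j\gtrsim1$, (10) gives $d^{-2/H}\ge R\gtrsim X^{-2}e^{-CX}$. Hence $X\gtrsim\ln d$, that is, $R\gtrsim(\ln d/d)^{1/j}$.

**Part 3: Upper bound.** Take the chain of Lemma 9. It has $k\le H$ and $r_t\asymp R$ for all $t$. By (10), $R^k\lesssim d^{-2}$. If $k\le2j$, this gives $R\lesssim d^{-1/j}$, which suffices.

Otherwise $k=H=2j+1$. If $\tau\ne j+1$, one of $U,W$ is $\gtrsim dR^{j-1}$. The other is at least 1 and $RUW\lesssim1$, so again $R\lesssim d^{-1/j}$.

If $\tau=j+1$, then $U\asymp W\asymp dR^j$, and $R\lesssim\exp(-cdR^j)$. So either $R\le1/d$ or $dR^j\lesssim\ln d$. Both give $R\lesssim(\ln d/d)^{1/j}$. ∎

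### A.4 Proof of Theorem 3

Take a chain with $N<n$, and multiply $z$ over all its vertices. Grouping the factors by useful edges shows that the product is $\asymp1$, by Lemma 8. Grouping them by links and ends instead, and using Lemmas 7 and 8, gives
$$\prod_{\text{wasteful links }ij}F_{ij}\asymp\frac1{z_{v_0}z_{v_{2N+1}}}.\tag{11}$$
Every wasteful edge is a link of some chain, so $h=0$ exactly when there is no wasteful edge.

**Case 1: $h=0$.** By (11), the chain of Lemma 9 has an end $v$ with $z_v\lesssim1$. Then $q_v\asymp d$, and $R\lesssim\ell_v\le e^{-s_v}\le e^{-cd}$.

Conversely, some type $i$ lies outside $D$, because no edge joins two types of $D$. By (2) and Lemma 7, $R\gtrsim\ell_i\ge e^{-Cd}$.

**Case 2: $h\ge1$.** For the lower bound, take a chain with $h(\gamma)=h$ and $b(\gamma)=b$. We may assume that $R\le d^{-1/h}$, since otherwise the bound holds.

Let $v$ be an end outside $D$. If $z_v\ge1$, then $p_v\asymp d$, so $e^{-s_v}\asymp\ell_v\lesssim R$. This gives $q_v\gtrsim\ln d$ and $z_v\lesssim d/\ln d$. The last bound is trivial if $z_v<1$. Ends in $D$ have $z_v\lesssim d$. By (2) and (11),
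$$R^h\gtrsim(\ln d)^b/d^2.$$

For the upper bound, take the chain $\gamma$ of Lemma 9. Its ends satisfy $e^{-s_v}\ge\ell_v\gtrsim R\gtrsim d^{-2}$. So $q_v\lesssim\ln d$, and Lemma 7 gives $z_v\gtrsim d/\ln d$. Ends in $D$ have $z_v\asymp d$. By (11),
$$R^{h(\gamma)}\lesssim(\ln d)^{b(\gamma)}/d^2.$$
For large $d$ this forces $h(\gamma)\ge1$. If $h(\gamma)=h$, then $b(\gamma)\le b$, and we obtain the claimed bound. If $h(\gamma)<h$, we obtain a stronger one. ∎

### A.5 Proof of Corollary 4

Suppose that $H=h$. Then $b=0$ and $R^{\rm patient}\asymp d^{-2/h}$. By Theorem 2, $R^{\rm greedy}$ has the same order for even $h$ and a smaller order for odd $h$.

Suppose that $H>h$. If $H=h+1$ and $h$ is even, then $b\le1$, so the ratio is $\gtrsim(\ln d)^{1/h}$. Otherwise $1/\lfloor H/2\rfloor<2/h$, and the ratio grows polynomially.

It remains to prove that $R^{\rm patient}\gtrsim(R^{\rm greedy})^2$. If $h\ge2$, then $H\le h+2\le2h$, so $R^{\rm greedy}\lesssim d^{-2/H}\le d^{-1/h}$. If $h=1$ and $H\le2$, then $R^{\rm greedy}\lesssim1/d$. If $h=1$ and $H=3$, then $b=2$ and $R^{\rm greedy}\asymp\ln d/d$. In each case Theorem 3 gives the claim. ∎

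### A.6 Proof of Theorem 5

**Part 1: Lower bounds for any ranking.** Use $\pi_{ji}\le K_{ij}y_i$ in the stationary equations. This gives $y_i\gtrsim e^{-s_i}$ for the Greedy Algorithm and $y_i\gtrsim1$ for the Patient Algorithm. In both cases $\ell_i\gtrsim e^{-s_i}/d$. Taking $i\notin D$ gives $R\ge e^{-Cd}$.

Now consider the Greedy Algorithm. By (2), $y_i\lesssim dR$ for $i\notin D$. Hence $s_i\lesssim dR$ for $i\notin A$.

If $H\ge2$, choose $i\notin D\cup A$. Then $dR\gtrsim y_i\gtrsim e^{-CdR}$, so $R\gtrsim1/d$.

If $H\ge3$, choose a wasteful edge $ij$ with $i,j\notin A$. Then
$$R\gtrsim F_{ij}\gtrsim y_je^{-s_i}\gtrsim e^{-s_i-s_j}\ge e^{-CdR},$$
so $R\gtrsim\ln d/d$.

**Part 2: The pruned network.** Delete all wasteful edges. A superscript $\circ$ will refer to this pruned network without priority, and $x^\circ$ is its stationary solution. The pruned network has the same optimal plans, and it has $h^\circ=0$ and $H^\circ\le\min(H,2)$.

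By (1), the useful neighbors of $i$ all have rank $-w_i$, and its other neighbors have lower rank. So at any state, $\pi_{ij}=\pi^\circ_{ij}$ on useful edges, and
$$\sum_{j:\ ij\text{ wasteful}}\pi_{ij}=e^{-s_i^\circ}-e^{-s_i}.\tag{12}$$

**Part 3: Upper bound for the Patient Algorithm.** By (12),
$$\|f(x^\circ)\|_1=\sum_ix_i^\circ\big(e^{-s_i^\circ}-e^{-s_i}\big)=L^\circ(x^\circ)-L(x^\circ).$$
Then (5) and Theorem 3 give $L^{\rm patient}\le L^\circ(x^\circ)\le L^*+e^{-cd}$.

**Part 4: Upper bound for the Greedy Algorithm.** On a wasteful edge $ij$, we have $\pi_{ij}\le e^{-s_i^\circ}$ and $\pi_{ji}\le K_{ij}y_i$. Suppose that a set $T$ of types meets every wasteful edge. Then (5) and (12) give, for every $x\ge0$,
$$L^{\rm greedy}\le\sum_ix_i+\|f^\circ(x)\|_1+C\sum_{i\in T}\big(e^{-s^\circ_i}+y_i\big).\tag{13}$$

At $x^\circ$, every $i\in A$ has a neighbor $k\in D$, and $y_k\asymp d$ by Lemma 8. Thus $s_i^\circ\gtrsim d$, and $y_i\le de^{-s_i^\circ}$ is exponentially small. If $H\le2$, we take $T=A$ and $x=x^\circ$ in (13), and Theorem 2 finishes the proof.

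Let $H\ge3$, and take $T=\{i:w_i<0\}$. The field $f^\circ$ decouples over the components of the pruned network, and $|w|$ is constant on each component. Set $x=x^\circ$ on the components with $|w|\in\{0,1\}$.

Any other component is bipartite, with sides $S$ where $w>0$ and $S'$ where $w<0$. On $S\times S'$, the matrix $F^*$ has the zero pattern of $K$, and its row and column sums are given by $\lambda$. A nonnegative matrix can be scaled, by positive row and column factors, to the marginals of any nonnegative matrix with the same zero pattern (Menon, 1968). So there are positive $\xi_i,\eta_j$ with
$$\sum_{j\in S'}K_{ij}\xi_i\eta_j=\lambda_i\quad(i\in S),\qquad\sum_{i\in S}K_{ij}\xi_i\eta_j=\lambda_j\quad(j\in S').$$
Normalize them so that $\sum_{i\in S}K_{ij}\xi_i\ge1$ for all $j\in S'$. Set $y_i=\xi_i\ln d$ on $S$ and $y_j=0$ on $S'$.

Then $s_i^\circ=0$ on $S$ and $s_j^\circ\ge\ln d$ on $S'$. Moreover, $\lambda_j\pi^\circ_{ji}=(1-e^{-s_j^\circ})K_{ij}\xi_i\eta_j$. Hence $x$ and $f^\circ(x)$ are $O(\ln d/d)$ on this component, and its terms in the last sum of (13) are $O(1/d)$. By (13) and Theorem 2,
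$$L^{\rm greedy}\le L^\circ(x^\circ)+O(\ln d/d)\le L^*+O(\ln d/d).\qquad∎$$

### A.7 Proof of Theorem 6

In this proof, constants do not depend on $n$, and $L$ denotes the stationary loss.

**Part 1: A conservation law.** Without priority, $F_{ij}=g_iy_j+g_jy_i$ on edges, where $g_i=a_i\varphi(s_i)$. For $0\le k\le n$, the quantities
$$s_k=\sum_{i>n-k}y_i,\qquad G_k=\sum_{i>n-k}g_i,\qquad B_k=\frac1d+G_k$$
increase with $k$.

The types $i\le k$ can match only with the types $j>n-k$, and the two sets have equal arrival rates. All pairs with $i>k$ and $j>n-k$ are edges. Subtracting the plan constraints of the two sets therefore gives
$$\Lambda_k:=\sum_{i\le k}\ell_i-\sum_{j>n-k}\ell_j=\sum_{i>k,\ j>n-k}F_{ij}=s_kG_{n-k}+s_{n-k}G_k.\tag{14}$$

For the lower bounds, fix $\eta\in(0,1)$ and put $\bar L=(1-\eta)/(2\ln d)$. Note that $n\bar L\to\infty$ and $n\bar L=o(n)$.

**Part 2: The Greedy Algorithm.** Here $y_i=e^{-s_i}/(nB_i)$, $B_i\le2$ and $L=s_n/d$. Equation (14) becomes $L=s_kB_{n-k}+s_{n-k}B_k$. Since $s_{k+1}-s_k=y_{n-k}$,
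$$\frac{s_{k+1}}{s_k}=1+\frac{e^{-s_{n-k}}}{n(L-s_{n-k}B_k)},\qquad1\le k<n.\tag{15}$$

*Lower bound.* Suppose that $L\le\bar L$ along a subsequence. Fix a small $\delta>0$, and consider $k\ge(\frac12+\delta)n$.

If $s_k<1$, each type in $(n/2,k]$ has $y_i\ge1/(2en)$. So in any case $s_k\ge\delta/6$. Also $B_k\ge2\delta\varphi(s_k)$, by the contribution of the types in $(n-k,k]$. Hence
$$s_{n-k}=\sum_{i>k}y_i\le\frac{e^{-s_k}}{B_k}\le\frac{\psi(s_k)}{2\delta}.$$
By (15), $s_{k+1}/s_k\ge1+e^{-\psi(s_k)/(2\delta)}/(n\bar L)$.

After $O_\delta(n\bar L)=o(n)$ steps, $s_k$ exceeds a constant beyond which the numerator is at least $1-\delta$. Therefore
$$\ln s_n\ge\Big(\frac{(1-2\delta)(1-\delta)}{1-\eta}-o(1)\Big)\ln d.$$
For small $\delta$ this contradicts $s_n\le d$. Thus $L\ge(1-o(1))/(2\ln d)$.

*Upper bound.* We now know that $s_n\gtrsim d/\ln d$. Let $k_0$ be the first index with $s_{k_0}\ge2\ln d$. Since $y_i\le de^{-s_i}/n$, we have $s_{n-k}\le1/d$ for all $k\ge k_0-1$. In particular $n-k_0+1<k_0$, so $k_0-1\ge n/2$. Multiplying (15) over $k_0-1\le k<n$ gives
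$$\frac d{\ln d}\lesssim s_n\le2\ln d\cdot\exp\Big(\frac1{2(L-2/d)}\Big).$$
Taking logarithms yields $L\le(1+o(1))/(2\ln d)$.

**Part 3: The Patient Algorithm.** Here $y_i=1/(nB_i)$, and summing (4) gives $\sum_ix_i=(1+L)/2$. Since $G_k\le\varphi(s_{n-k})s_k/d$, we have $s_{n-k}G_k\le s_k/d$. Then (14) gives $\Lambda_k\le s_kB_{n-k}\le L+s_k/d$. Hence, for $1\le k<n$,
$$1+\frac1{n(L+s_k/d)}\le\frac{s_{k+1}}{s_k}\le1+\frac1{n\Lambda_k}.\tag{16}$$

*Lower bound.* Suppose that $L\le\bar L$ along a subsequence. A type with $s_i\le1$ has $dG_i\le1$, so $x_i\ge1/(2n)$ and $\ell_i\ge1/(2en)$. There are thus at most $2en\bar L=o(n)$ such types.

While $s_k\le\eta d\bar L$, the ratio in (16) is at least $1+1/((1+\eta)n\bar L)$. So $s_k$ reaches $\eta d\bar L$ by the index $(\frac{1-\eta^2}2+o(1))n$. A further $O_\eta(n\bar L)=o(n)$ steps bring it to $9d\bar L/\eta^2$. This happens at some $k\le(\frac12-\frac{\eta^2}4)n$.

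Since $x_i\le1/n$, we have $\sum_{i>k}x_i\ge\eta^2/4$. Since $\varphi(s_i)\ge1/(2d)$, it follows that $G_{n-k}\ge\eta^2/(8d)$. By (14), $L\ge s_kG_{n-k}\ge9\bar L/8$, a contradiction. Thus $L\ge(1-o(1))/(2\ln d)$.

*Upper bound.* The types above $n/2$ have total loss at most $s_{n/2}e^{-s_{n/2}}/d\le1/d$. Hence
$$L-2/d\le\Lambda_{n/2}=2s_{n/2}G_{n/2}\le2s_{n/2}/d,$$
and so $s_{n/2}\gtrsim d/\ln d$.

Let $k_0\le n/2$ be the first index with $s_{k_0}\ge\ln d$. The types $i\ge k_0$ have total loss at most $1/d$. It follows that $k_0\ge2$, and that $\Lambda_k\ge L-2/d$ for $k_0-1\le k\le n/2$. By (16),
$$\frac d{\ln d}\lesssim s_{n/2}\le\ln d\cdot\exp\Big(\frac1{2(L-2/d)}\Big).$$
This yields $L\le(1+o(1))/(2\ln d)$.

**Part 4: Priority.** Lower types now have higher rank, and we apply (5) to explicit states. If $y_k=\theta$ for all $k\le i$, then
$$\sum_j\pi_{ji}=\sum_{t=0}^{i-1}e^{-t\theta}(1-e^{-\theta})=1-e^{-i\theta}.$$

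For the Patient Algorithm, take $y_i=\theta=d/(2n)$ for all $i$. Then $f_i=\ell_i=e^{-i\theta}/(2n)$, and
$$L^{\rm patient}\le\frac1n\sum_{i\ge1}e^{-i\theta}\le\frac1{n\theta}=\frac2d.$$

For the Greedy Algorithm, take $y_i=\theta=\sqrt{2d}/n$ for $i\le n/2$, and $y_i=0$ otherwise. For $1\le i\le n/2$, we have $f_i=e^{-i\theta}/n-\theta/d$ and $f_{n/2+i}=e^{-i\theta}/n$. Since $L(x)=n\theta/(2d)$,
$$L^{\rm greedy}\le\frac{n\theta}d+\frac2{n\theta}=\sqrt{8/d}.\qquad∎$$
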